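# A Sufficiency Principle for Pure Differential Privacy in the Gaussian Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For records drawn from $N(\theta,I_d)$, we compare $\varepsilon$-differentially private mechanisms, $1/n\le\varepsilon\le1$, with channels that see only the sample mean and protect it as if its Euclidean sensitivity were $1/n$ and its domain had diameter one. Every private mechanism has exactly the output law of such a channel on twice as many records. Conversely, every such channel can be simulated privately, at a cost independent of the dimension and the output space. Simulation in total variation doubles the sample and multiplies $\varepsilon$ by $O(\sqrt{\log n})$. This extends to all data with sub-Gaussian concentration of Lipschitz functions, a class for which the factor is necessary. For Gaussian data, constant factors suffice if probabilities may grow by $\exp(O(\varepsilon\sqrt n+n\varepsilon^2))$. The last result rests on an analogue of the median: for every $1$-Lipschitz $g:\mathbb R^d\to[0,1]$, some statistic of $32n$ Gaussian records has global sensitivity $O(1/n)$ and estimates $\mathbb E g(\bar X_n)$ to within $O(1/\sqrt n)$. As a consequence, we determine the private sample complexity of every testing problem in this model up to universal constants. The constructions are not computationally efficient.

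## 1 Introduction

We study how much sensitivity a statistical problem forces on a private procedure. Asi and Duchi [1] show that the difficulty of releasing a given function $f$ at a dataset $x$ is governed by the local modulus of continuity
$$\omega_f(x;k)=\sup\{|f(x)-f(x')|:d_{\rm ham}(x,x')\le k\}.$$
When the target is a population quantity, we may also choose $f$, and the choice matters. For a one-dimensional Gaussian mean, the sample mean has infinite modulus, while the median has modulus of order $k/n$.

In high dimensions it is unclear what to choose. Without privacy, sufficiency settles the matter: every procedure may as well use only $\bar X_n$. But a typical record lies at distance $\sqrt d$ from $\theta$, so even after clipping, $\bar X_n$ has sensitivity of order $\sqrt d/n$. Optimal private procedures therefore abandon the sample mean and use a different robust statistic for each problem.

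We show that the reduction to $\bar X_n$ survives, provided one assigns it sensitivity $1/n$. A useful reduction should have three properties:

1. every private mechanism yields a procedure for the reduced problem;
2. every procedure for the reduced problem yields a mechanism that is private on all datasets;
3. the losses in both directions do not depend on the dimension, the parameter set or the estimand.

The first comes from Rao–Blackwellization. Most of the paper concerns the other two.

### 1.1 Problem setting, definitions, and contributions

**Definition 1** ([2]). A mechanism $M$ on $\mathcal X^n$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\mathbb P(M(x)\in B)\le e^\varepsilon\,\mathbb P(M(x')\in B)$ for all measurable $B$ whenever $d_{\rm ham}(x,x')\le1$.

The reduced problem uses metric privacy [3] for the truncated Euclidean metric.

**Definition 2.** A channel $Q$ from $\mathbb R^d$ to an output space $\mathcal T$ is *$L$-metric private* if
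$$Q(B\mid y)\le e^{L\min\{1,\|y-y'\|_2\}}\,Q(B\mid y')\quad\text{for all }y,y',B.$$

A *task* consists of a parameter set $\Theta\subset\mathbb R^d$ and measurable sets $G_\theta\subset\mathcal T$ of acceptable outputs. Tests and estimation to a given accuracy in any loss are tasks. The failure probability of a procedure is the supremum over $\theta\in\Theta$ of the probability that it misses $G_\theta$ on i.i.d. $N(\theta,I_d)$ records. We compare two optimal failure probabilities:

- $\beta_{\rm DP}(n,\varepsilon)$, the infimum over $\varepsilon$-DP mechanisms on $n$ records;
- $\beta_{\rm mean}(n,\varepsilon)$, the infimum over $n\varepsilon$-metric private channels applied to $\bar X_n$.

Procedures in the second class are generally far from $\varepsilon$-DP. Exchanging two typical records can change their log-likelihood by about $\varepsilon\min\{\sqrt d,n\}$.

Some results need less than Gaussianity.

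**Definition 3.** A law $P$ on a metric space is *concentrated* if $\mathbb E_Pe^{\lambda(F-\mathbb E_PF)}\le e^{\lambda^2/2}$ for all $1$-Lipschitz $F$ and all $\lambda\in\mathbb R$.

#### 1.1.1 Contributions and outline

**Reduction to the mean.** Section 2 shows that $\beta_{\rm mean}(2n,\varepsilon)\le\beta_{\rm DP}(n,\varepsilon)$ for $\varepsilon\le1$.

**From random to worst-case sensitivity.** Section 3 considers arbitrary record spaces. Suppose that a procedure's likelihood changes little, in a moment sense, when one record is resampled, and that its range is not too large. We construct a purely private mechanism with nearly the same output law. For concentrated data the loss in $\varepsilon$ is $O(\sqrt{\log n})$, which is optimal over that class.

**Constant factors for Gaussian data.** Section 4 constructs a statistic of global sensitivity $O(1/n)$ for every $1$-Lipschitz, $[0,1]$-valued function of the Gaussian sample mean. This removes the logarithm whenever the target failure probability is at most $\min\{1/2,e^{-n\varepsilon^2}\}$. Theorem 5 collects these comparisons into the sufficiency principle.

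**Applications.** Section 5 characterizes private testing between any two sets of Gaussian means up to universal constants. It also reduces the noise scale of two standard mechanisms by a factor of order $\sqrt{d/\log n}$, under concentration and Gaussian design respectively.

**Limitations.** The sufficiency principle concerns pure privacy and known covariance. We do not know whether the factor $\sqrt{\log n}$ can be removed for every Gaussian task when $n\varepsilon^2$ is large and the failure probability is constant. None of our general constructions is efficient.

**Notation.** We write $\mathrm{GS}_f=\sup_x\omega_f(x;1)$. The letters $Z,Z_i,\xi$ denote independent standard Gaussian vectors. The constants $c,C$ and those implicit in $\asymp$ are universal. Spaces are standard Borel, so the suprema we take are universally measurable.

We use two standard inequalities [4]. If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then
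$$\mathbb E e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\ell^2/2}\quad\text{for all }\lambda\in\mathbb R.\tag{1}$$
In particular, $\operatorname{Var}F\le\ell^2$ and $\mathbb P(F-\mathbb EF>u)\le e^{-u^2/2\ell^2}$. McDiarmid's inequality states that a function $F$ of $N$ independent records satisfies (1) with $\ell^2=N\,\mathrm{GS}_F^2/4$.

### 1.2 Background and related work

Asi and Duchi [1] prove near instance-optimality of the inverse sensitivity mechanism for a fixed function. McMillan, Smith and Ullman [5] study the population version and point out that two-point benchmarks miss the dimension dependence of multivariate problems. Asi, Ullman and Zakynthinou [6] and Hopkins, Kamath, Majid and Narayanan [7] obtain optimal rates for several Gaussian problems by applying inverse sensitivity to a robust estimator, which must be supplied for each problem. Narayanan [8] determines the sample complexity of private Gaussian mean testing up to logarithmic factors. Perturbing a sufficient statistic at its worst-case sensitivity is common practice; see [9] for a recent treatment. We know of no earlier two-sided reduction to the sufficient statistic under pure privacy.

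Privacy for random data appears in Hall, Rinaldo and Wasserman [10], and Kontorovich [11] replaces diameters by sub-Gaussian diameters in concentration inequalities. The closest result to Section 3 is that of Ghazi et al. [12]. They convert stability under deletions at typical datasets into *approximate* privacy, and we borrow their union bound over deleted sets.

Borgs, Chayes, Smith and Zadik [13] extend any purely private mechanism from a subset of datasets to all datasets. Their theorem does not apply directly here, because privacy already fails between typical neighbors. We instead extend each output's likelihood from its own set of datasets.

The recursion in Section 4 is related to the sensitivity preprocessing of Cummings and Durfee [14], which enforces a sensitivity bound by dynamic programming over subsets. Our new ingredient is to compare each record with a pure-noise substitute, so that the clipping errors cancel by symmetry.

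## 2 Lower bounds through the sample mean

We begin with a version of a lemma of Karwa and Vadhan [15].

**Lemma 1.** *Let $M$ be $\varepsilon$-DP. Let $X$ and $X'$ each have $n$ independent records, with the laws of $X_i$ and $X_i'$ at total variation distance at most $p$. Then*
$$\mathbb P(M(X)\in B)\le\big(1+p(e^\varepsilon-1)\big)^n\,\mathbb P(M(X')\in B).$$

*Proof.* Change one record's law at a time. Let $\phi(x)$ be the probability of $B$ when that record equals $x$ and the others are averaged out. Then $\sup\phi\le e^\varepsilon\inf\phi$, so the two expectations of $\phi$ differ by at most $p(e^\varepsilon-1)\inf\phi$. ∎

**Theorem 1** (Reduction to the mean). *Let $\varepsilon\le1$ and let $M$ be $\varepsilon$-DP on $(\mathbb R^d)^n$. There is a $2n\varepsilon$-metric private channel $Q$ such that, for i.i.d. $N(\theta,I_d)$ records and every $\theta$, $Q(\bar X_{2n})$ has the same law as $M(X_1,\dots,X_n)$.*

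See Appendix A.1 for a proof. The converse is the subject of the next two sections. Outside the Gaussian model, it must lose a logarithmic factor.

**Proposition 1.** *For all large $n$ there are $\varepsilon\in[1/n,1/\sqrt n]$, an $n\varepsilon$-metric private channel $Q$ on $\mathbb R$, and two concentrated laws with the following property. If an $\varepsilon'$-DP mechanism on $2n$ records is within total variation $1/10$ of $Q(\bar X_n)$ under both laws, then $\varepsilon'\ge c\,\varepsilon\sqrt{\log n}$.*

We prove this in Appendix A.2.

## 3 An inverse sensitivity mechanism for likelihoods

Let $A$ be any procedure on $\mathcal X^n$ with a positive, jointly measurable density $q(t\mid x)$ with respect to a $\sigma$-finite measure $\nu$. Put $q^*(t)=\sup_xq(t\mid x)$.

**Definition 4.** The procedure $A$ is *$(\lambda,\kappa)$-stable under $P$* if, for every $t$, every index $i$ and every value $x_{-i}$ of the other records,
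$$\mathbb E_{X\sim P}\big[q(t\mid x_{-i},X)^\lambda\big]\;\mathbb E_{X\sim P}\big[q(t\mid x_{-i},X)^{-\lambda}\big]\le e^{\lambda\kappa}.\tag{2}$$

Differential privacy compares the supremum and infimum of the likelihood. Condition (2) compares only its power means of orders $\lambda$ and $-\lambda$.

For $x\in\mathcal X^{2n}$ and $S\subset[2n]$ with $|S|\le n$, let $q_S(t\mid x)$ be the average of $q(t\mid\cdot)$ over all ordered $n$-tuples of records with distinct indices outside $S$. Call $x$ *regular for $t$* if
$$q_\emptyset(t\mid x)\le e^{6\kappa|S|}q_S(t\mid x)\quad\text{whenever }|S|\le n.$$
Our mechanism has density proportional to
$$w(t\mid x)=\sup\big\{e^{-12\kappa\,d_{\rm ham}(x,x')}\,q_\emptyset(t\mid x'):\ x'\text{ regular for }t\big\},\tag{M.1}$$
where an empty supremum is zero. If one drops regularity and replaces $q_\emptyset(t\mid x')$ by $1\{f(x')=t\}$, this is the inverse sensitivity mechanism studied in [1].

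**Theorem 2** (Private simulation). *Let $\lambda\ge2$ and $\lambda\kappa\ge\log 2n$, and suppose that $\int q^*d\nu\le e^{n\kappa}$. Mechanism (M.1) is $24\kappa$-DP. For every $P$ under which $A$ is $(\lambda,\kappa)$-stable, its output law under $P^{2n}$ is within total variation $2/n+e^{-n\kappa}$ of the output law of $A$ under $P^n$.*

The proof is in Appendix B. The mechanism does not depend on $P$. A range condition of this order is natural, since every $\kappa$-DP mechanism on $n$ records has likelihood ratios at most $e^{n\kappa}$.

**Corollary 1.** *Let $n\ge2$ and $\varepsilon\le1$. Suppose that $\log q(t\mid x)$ is $\varepsilon$-Lipschitz in each record and that $\int q^*d\nu\le e^{2n\varepsilon}$. There is a $48\varepsilon\sqrt{\log2n}$-DP mechanism on $2n$ records whose output law, under every concentrated $P$, is within total variation*
$$\eta(n,\varepsilon)=2/n+e^{-2n\varepsilon\sqrt{\log 2n}}$$
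*of that of $A$. This applies to $A(x)=Q(\bar x)$ for every $n\varepsilon$-metric private $Q$.*

*Proof.* The left side of (2) is at most $e^{\lambda^2\varepsilon^2}$. Take $\lambda=2\sqrt{\log2n}/\varepsilon$ and $\kappa=\lambda\varepsilon^2$.

For the last claim, let $\nu=Q(\cdot\mid0)$ and choose densities for rational $y$. Outside one $\nu$-null set, they satisfy the inequality of Definition 2 pointwise, and they extend by continuity to all $y$. They are then $\varepsilon$-log-Lipschitz in each record and bounded by $e^{n\varepsilon}$. ∎

The error $\eta(n,\varepsilon)$ tends to zero uniformly over $\varepsilon\ge1/n$.

## 4 Constant factors for Gaussian data

The factor $\sqrt{\log n}$ reflects the size of the most extreme record in the relevant direction. In one dimension the median avoids it by using symmetry. For a nonlinear function of a high-dimensional mean, the relevant direction depends on the data, and replacing records can change it. We handle this by backward induction.

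### 4.1 A median for every Lipschitz function

Fix $N\ge32$, $\sigma^2\ge32/N$, and a $1$-Lipschitz $g:\mathbb R^d\to[0,1]$. The estimand is
$$\Gamma(\theta)=\mathbb E g(\theta+\sigma Z),$$
which equals $\mathbb E_\theta g(\bar X_n)$ when $\sigma^2=1/n$. Let $\ell=4/N$ and
$$\Xi(a,b)=\text{the point of }[b-7\ell,\,b+7\ell]\text{ nearest to }a.$$

A state $(y,s)$ represents a sum $y$ whose terms are $s$ records and otherwise pure noise. For integers $0\le s\le N$, set
$$V_N(y,s)=\begin{cases}\mathbb E_\xi\,g\big(y/s+\sqrt{\sigma^2-N/s^2}\,\xi\big),&s\ge N/4,\\0,&s<N/4.\end{cases}$$
Given $x\in(\mathbb R^d)^N$, define for $i=N,\dots,1$ and $0\le s<i$
$$V_{i-1}(y,s)=\mathbb E_\xi\,\Xi\big(V_i(y+x_i,s+1),\,V_i(y+\xi,s)\big),\qquad f(x)=V_0(0,0).\tag{M.2}$$
Thus we use the $i$th record, but only to the extent that the result stays close to what noise would have produced.

**Theorem 3.** *The statistic (M.2) takes values in $[0,1]$ and has $\mathrm{GS}_f\le56/N$. For i.i.d. $N(\theta,I_d)$ records and every $\theta$,*
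$$|\mathbb E_\theta f(X)-\Gamma(\theta)|\le6/\sqrt N.$$

The proof, in Appendix C.1, turns on the identity $\Xi(a,b)+\Xi(b,a)=a+b$. After centering at $\theta$, a record and its substitute are exchangeable. Clipping would therefore create no bias at all if the value did not depend on $s$. Monotonicity lets us compare with recursions for which it does not.

Adding Laplace noise gives an $\varepsilon$-DP estimate of $\Gamma(\theta)$ with expected error $O(1/\sqrt N+1/(N\varepsilon))$. For unbounded functions we obtain a local modulus like that of the median.

**Corollary 2.** *With $N$ and $\sigma$ as above, let $g:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. There is a statistic $f$ with the following property. Let $k\ge0$ and $u\ge1$ satisfy $\Delta:=56k/N+50u/\sqrt N\le1/4$. For every $\theta$, with probability at least $1-2e^{-u^2/2}$ over $X\sim N(\theta,I_d)^N$,*
$$|f(x')-\Gamma(\theta)|\le\Delta\quad\text{whenever }d_{\rm ham}(X,x')\le k.$$
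*In particular, $\omega_f(X;k)\le2\Delta$ on this event.*

See Appendix C.2 for a proof.

### 4.2 Arbitrary outputs and the sufficiency principle

We now apply Theorem 3 to the log-likelihood of each output, and use the resulting statistics as scores in the exponential mechanism [16].

**Theorem 4.** *Let $Q$ be $L$-metric private, $N\ge32n$, and $r=L/\sqrt N$. There is a $(112L/N)$-DP mechanism $M$ on $N$ records such that, for i.i.d. $N(\theta,I_d)$ records and all $\theta$ and $B$,*
$$\mathbb P_\theta(M(X)\in B)\le e^{12r+1600r^2}\;\mathbb P_\theta(Q(\bar X_n)\in B).$$

We prove this in Appendix C.3. Combining our results gives the reduction we set out to find.

**Theorem 5** (Sufficiency principle). *There is a universal integer $C$ such that, for every dimension, every task, $n\ge2$ and $\varepsilon\le1$:*

1. $\beta_{\rm mean}(2n,\varepsilon)\le\beta_{\rm DP}(n,\varepsilon)$;
2. $\beta_{\rm DP}\big(2n,\,48\varepsilon\sqrt{\log2n}\big)\le\beta_{\rm mean}(n,\varepsilon)+\eta(n,\varepsilon)$;
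3. *if $\beta_{\rm mean}(n,\varepsilon)\le\beta\le\min\{1/2,e^{-n\varepsilon^2}\}$, then $\beta_{\rm DP}(Cn,\varepsilon)\le\beta^{0.9}$.*

*Proof.* The first two parts follow from Theorem 1 and Corollary 1. For the third, apply Theorem 4 with $L=n\varepsilon$ and $N=Cn$. Then $r^2\le\log(1/\beta)/C$ and $\log(1/\beta)\ge\log2$. For large $C$, we have $12r+1600r^2\le0.1\log(1/\beta)$ and $112L/N\le\varepsilon$. ∎

## 5 Methodologies: instantiations of the reduction

### 5.1 Hypothesis testing

Let $\Theta_0,\Theta_1\subset\mathbb R^d$ be nonempty sets of Gaussian means. Let $n_\varepsilon$ be the least sample size at which an $\varepsilon$-DP test distinguishes them with error probability at most $1/3$.

Define the *margin* $\varrho(n)$ as the supremum of $\min\{1,\operatorname{dist}(K_0,K_1)\}$ over Borel sets satisfying
$$\mathbb P_\theta(\bar X_n\in K_j)\ge3/4\quad\text{for all }\theta\in\Theta_j,\ j=0,1.$$
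This quantity involves neither privacy nor individual records.

**Corollary 3.** *For all $\Theta_0,\Theta_1$ and $\varepsilon\le1$,*
$$n_\varepsilon\asymp\inf\{n:\ n\varepsilon\varrho(n)\ge1\}.$$
*In particular, for $\Theta_0=\{0\}$ and $\Theta_1=\{\|\theta\|_2\ge\alpha\}$ with $\alpha\le1$,*
$$n_\varepsilon\asymp\frac{\sqrt d}{\alpha^2}+\frac{d^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}.$$

The proof is in Appendix D. The special case is Narayanan's rate [8] with the logarithmic factors removed. Here the upper bound reduces to computing the distance between two concentric spheres.

### 5.2 Means in arbitrary norms

Let $n\ge2$, $\varepsilon\le1$ and $L=n\varepsilon$. Let $\Pi$ be the projection onto the Euclidean ball of radius $R\ge1$. Consider
$$A(x)=\Pi(\bar x)+W,$$
where $W$ has density proportional to $e^{-L\|w\|_2}$. This is the $K$-norm mechanism [17], calibrated to sensitivity $1/n$. Integrating over the level sets of $q^*$ gives
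$$\int q^*=\frac1{d!}\int_0^\infty e^{-u}(LR+u)^d\,du=\sum_{j=0}^d\frac{(LR)^j}{j!}\le R^de^L.$$

Corollary 1 therefore applies when $n\varepsilon\ge d\log R$. A single $48\varepsilon\sqrt{\log2n}$-DP mechanism has the law of $\Pi(\bar X_n)+W$, up to total variation $\eta(n,\varepsilon)$, under every concentrated distribution. Its noise satisfies
$$\mathbb E\|W\|\le\frac{\sqrt{2d}}{n\varepsilon}\,\mathbb E\|Z\|$$
in every norm simultaneously. This follows from rotation invariance, $\mathbb E\|W\|_2=d/L$, and $\mathbb E\|Z\|_2\ge\sqrt{d/2}$.

### 5.3 Robust regression

For robust regression, Asi and Duchi [1, §5.2] score a parameter by the norm of the summed gradient, divided by a bound on the covariate norms. For standard Gaussian covariates that bound is about $\sqrt d$. For the absolute loss, we can replace it by $O(\sqrt{\log n})$.

Let the records be $(v_i,y_i)$, with $v_i\sim N(0,I_d)$ and an arbitrary conditional law for $y_i$. On a parameter set of finite positive volume, let $A$ have density $q=h_\vartheta/H$, where
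$$h_\vartheta=\exp\Big(-\varepsilon\min\Big\{n,\Big\|\sum_{i=1}^n\operatorname{sign}(\langle\vartheta,v_i\rangle-y_i)\,v_i\Big\|_2\Big\}\Big),\qquad H=\int h_\vartheta\,d\vartheta,$$
and $\operatorname{sign}(0)=1$.

**Corollary 4.** *For $n\ge2$ and $\varepsilon\le1$, there is a $240\varepsilon\sqrt{\log2n}$-DP mechanism on $2n$ records whose output law is within total variation $\eta(n,\varepsilon)$ of that of $A$, under every such record distribution.*

*Proof.* For any random sign $\varsigma$ and any $F\ge0$, we have $\mathbb EF(\varsigma v_i)\le2\mathbb EF(Z)$. Taking expectations over one record, (1) gives
$$\mathbb Eh_\vartheta^{2\lambda}\;\mathbb Eh_\vartheta^{-2\lambda}\le4e^{4\lambda^2\varepsilon^2}.$$
The same bound holds for $H$, by Lemma 2(a) below. Cauchy–Schwarz then gives $\mathbb Eq^\lambda\,\mathbb Eq^{-\lambda}\le4e^{4\lambda^2\varepsilon^2}$. Also, $\int q^*\le e^{n\varepsilon}$. Apply Theorem 2 with $\lambda=2\sqrt{\log2n}/\varepsilon$ and $\kappa=5\lambda\varepsilon^2$. ∎

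## A Proofs of lower bounds (Section 2)

### A.1 Proof of Theorem 1

Given $\bar X_{2n}=y$, the first $n$ records are Gaussian with common mean $y$ and covariance $(I_n-\mathbf 1\mathbf 1^T/(2n))\otimes I_d$, whatever $\theta$ is. We can therefore represent them as
$$X_i=y+W_i+Z_i/\sqrt2,\qquad W\sim N\big(0,\tfrac12(I_n-\mathbf 1\mathbf 1^T/n)\otimes I_d\big),$$
with $W$ independent of the $Z_i$. Let $Q(\cdot\mid y)$ be the law of $M$ applied to these records. Then $Q(\bar X_{2n})$ has the required law.

Conditionally on $W$, the records are independent. Changing $y$ to $y'$ changes each record's law by at most $p=\min\{1,\|y-y'\|_2\}$ in total variation. Apply Lemma 1, use $e^\varepsilon-1\le2\varepsilon$, and average over $W$. This gives $Q(B\mid y)\le e^{2n\varepsilon p}Q(B\mid y')$. ∎

### A.2 Proof of Proposition 1

Let $p=n^{-1/2}$ and $h=\sqrt{\log(1/p)}$. Take $P_0=\delta_0$ and $P_1=(1-p)\delta_0+p\delta_h$. The Kearns–Saul inequality [18] says that a Bernoulli$(p)$ variable satisfies (1) with
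$$\ell^2=\frac{1-2p}{2\log((1-p)/p)}.$$
For $p\le1/4$ this is at most $1/h^2$, so both laws are concentrated.

Put $L=12/(ph)$ and $\varepsilon=L/n$, which lies in $[1/n,1/\sqrt n]$ for large $n$. Let $Q$ output a bit with log-odds $L\tilde y-3$, where $\tilde y$ is the projection of $y$ onto $[0,1]$. This channel is $L$-metric private.

Under $P_0$ it outputs one with probability less than $0.05$. Under $P_1$, we have $\bar X_n\ge ph/2$ with probability tending to one, so it outputs one with probability at least $0.9$ for large $n$. The corresponding probabilities for the private mechanism have ratio at least $0.8/0.15>e$. Lemma 1 gives $2np(e^{\varepsilon'}-1)\ge1$. Hence $\varepsilon'\ge1/(4np)=\varepsilon h/48$. ∎

## B Proof of the general upper bound (Section 3)

For a positive function $h$ and $p\ne0$, write $\|h\|_p=(\mathbb Eh^p)^{1/p}$. Condition (2) says that $\|h\|_\lambda\le e^\kappa\|h\|_{-\lambda}$ in each record, with the other records fixed.

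**Lemma 2.** *Let $\lambda\ge1$.*

*(a) Condition (2) is preserved by positive sums and integrals.*

*(b) If $h$ satisfies (2) in each of $j$ independent records, then $\|h\|_\lambda\le e^{j\kappa}\|h\|_{-\lambda}$ with expectations over all $j$ records.*

*Proof.* Part (a) holds because $\|\cdot\|_\lambda$ is subadditive and $\|\cdot\|_{-\lambda}$ is superadditive on positive functions, by the Minkowski and reverse Minkowski inequalities.

For (b), put $H=h^\lambda$. Let $\mathbb E_1$ average over the first record and $\mathbb E'$ over the others. Then
$$\mathbb E'\mathbb E_1H\le e^{\lambda\kappa}\,\mathbb E'\big(\mathbb E_1H^{-1}\big)^{-1}\le e^{\lambda\kappa}\big(\mathbb E_1(\mathbb E'H)^{-1}\big)^{-1}\le e^{j\lambda\kappa}\big(\mathbb E_1\mathbb E'H^{-1}\big)^{-1}.$$
The three steps use (2), concavity of the harmonic mean, and induction on $j$. ∎

**Lemma 3.** *Under the stability hypothesis of Theorem 2, for $|S|=k\le n$ and $X\sim P^{2n}$,*
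$$\mathbb E\int q_S^\lambda\,q_\emptyset^{1-\lambda}\,d\nu\le e^{k\lambda\kappa}\quad\text{and}\quad\mathbb E\int q_\emptyset^\lambda\,q_S^{1-\lambda}\,d\nu\le e^{k\lambda\kappa}.$$

*Proof.* Fix $t$ and another set $S'$ of size $k$. Condition on the records outside $S\cup S'$. There is a single function $\phi$ of at most $k$ records such that $q_S=\phi(X_{S'\setminus S})$ and $q_{S'}=\phi(X_{S\setminus S'})$. These two variables are conditionally independent. By Lemma 2 and monotonicity of power means,
$$\mathbb E\phi^\lambda\;\mathbb E\phi^{1-\lambda}\le e^{k\lambda\kappa}\|\phi\|_{-\lambda}^{\lambda}\|\phi\|_{-\lambda}^{1-\lambda}\le e^{k\lambda\kappa}\,\mathbb E\phi.$$
Averaging over the remaining records and integrating over $t$ gives $\mathbb E\int q_S^\lambda q_{S'}^{1-\lambda}d\nu\le e^{k\lambda\kappa}$.

Now $q_\emptyset$ is the average of $q_{S'}$ over all sets of size $k$. Both $u\mapsto u^\lambda$ and $u\mapsto u^{1-\lambda}$ are convex, so Jensen's inequality gives the two claims. ∎

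*Proof of Theorem 2.* For neighbors $x,x'$, the triangle inequality gives $w(t\mid x)\le e^{12\kappa}w(t\mid x')$. The normalizer $D(x)=\int w\,d\nu$ is finite and obeys the same inequality. Thus $w/D$ is $24\kappa$-DP. If $D$ vanishes at one dataset, it vanishes at all of them, and we let the mechanism output a constant.

We bound $w$ on both sides. If $x$ is regular for $t$, then $w\ge q_\emptyset$. Therefore
$$(q_\emptyset-w)_+\le\sum_{1\le|S|\le n}q_\emptyset\,1\{q_\emptyset>e^{6\kappa|S|}q_S\}\le\sum_{1\le|S|\le n}e^{-6(\lambda-1)\kappa|S|}\,q_\emptyset^\lambda q_S^{1-\lambda}.$$

For the other side, let $x'$ be regular for $t$ and differ from $x$ exactly on $S$. If $|S|\le n$, then $q_S(t\mid x')=q_S(t\mid x)$, so the term for $x'$ in (M.1) is at most $e^{-6\kappa|S|}q_S(t\mid x)$. If $|S|>n$, it is at most $e^{-12n\kappa}q^*(t)$. Using $(a-b)_+\le a^\lambda b^{1-\lambda}$ for $a,b>0$, we obtain
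$$(w-q_\emptyset)_+\le e^{-12n\kappa}q^*+\sum_{1\le|S|\le n}e^{-6\lambda\kappa|S|}\,q_S^\lambda q_\emptyset^{1-\lambda}.$$

Since $6(\lambda-1)\ge3\lambda$ and $e^{\lambda\kappa}\ge2n$, Lemma 3 yields
$$\mathbb E\int|w-q_\emptyset|\,d\nu\le e^{-11n\kappa}+2\sum_{k\ge1}(2n)^ke^{-2k\lambda\kappa}\le e^{-n\kappa}+\frac2n.$$

Finally, $\int|w/D-w|\,d\nu=|D-1|\le\int|w-q_\emptyset|\,d\nu$. The total variation distance between the mechanism and $q_\emptyset$ is therefore at most $\int|w-q_\emptyset|\,d\nu$, which also holds trivially when $D=0$. The average of $q_\emptyset$ under $P^{2n}$ is the output density of $A$ under $P^n$. ∎

## C Proofs for Gaussian data (Section 4)

### C.1 Proof of Theorem 3

The function $\Xi$ is nondecreasing in each argument, lies between its arguments, and commutes with adding a constant to both. Consequently,
$$\Xi(a,b)-\Xi(a',b')\le\max\{a-a',\,b-b'\}.\tag{3}$$
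Each step of (M.2) thus preserves order and does not increase uniform distances. Moreover, $\Xi(a,b)-b$ is an odd function of $a-b$, so
$$\Xi(a,b)+\Xi(b,a)=a+b.\tag{4}$$

**Sensitivity.** All the $V_i$ take values in $[0,1]$. The function $V_i$ does not depend on $x_i$, and $V_{i-1}(y,s)$ is always within $7\ell$ of $\mathbb E_\xi V_i(y+\xi,s)$. Changing $x_i$ therefore changes $V_{i-1}$ by at most $14\ell$, uniformly. By (3), the remaining steps do not enlarge this difference. Hence $\mathrm{GS}_f\le14\ell=56/N$.

**Centering.** Write $X_i=\theta+Z_i$ and $W_i(z,s)=V_i(s\theta+z,s)$. Then $f(X)=W_0(0,0)$ and
$$W_{i-1}(z,s)=\mathbb E_\xi\,\Xi\big(W_i(z+Z_i,s+1),\,W_i(z+\xi,s)\big).\tag{5}$$
For $N/4\le s\le N$, the terminal value is
$$G_s(z)=\mathbb E_\xi\,g\big(\theta+z/s+\sqrt{\sigma^2-N/s^2}\,\xi\big),$$
which is $\ell$-Lipschitz. Let $U_N^+$ and $U_N^-$ be the pointwise maximum and minimum of these finitely many functions. Let $U_i^\pm(z)$ solve (5) with terminal values $U_N^\pm$. These solutions do not depend on $s$.

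In any solution of (5) with deterministic terminal values, the function at level $i$ depends only on $Z_{i+1},\dots,Z_N$. Put $S_i=Z_1+\dots+Z_i$.

**Lemma 4.** $\big|\mathbb EU_0^\pm(0)-\Gamma(\theta)\big|\le4\sqrt2/\sqrt N$.

*Proof.* Given $U_i^\pm$, the variables $Z_i$ and $\xi$ are exchangeable. By (4),
$$\mathbb E_{Z_i}U_{i-1}^\pm(z)=\mathbb E_{Z_i}U_i^\pm(z+Z_i)\quad\text{for all }z.$$
Taking $z=S_{i-1}$ and iterating gives $\mathbb EU_0^\pm(0)=\mathbb EU_N^\pm(S_N)$.

Expand $h(w)=g(\theta+\sigma w)$ into Hermite components $h_j$ of degree $j$. Then $h_0=\Gamma(\theta)$, and $\sum_{j\ge1}\|h_j\|_2^2\le\sigma^2$ by (1). Mehler's formula gives, almost surely,
$$G_s(S_N)=\sum_{j\ge0}\rho_s^j\,h_j(S_N/\sqrt N),\qquad\rho_s=\frac{\sqrt N}{s\sigma}\le\rho:=\frac4{\sigma\sqrt N}\le\frac1{\sqrt2}.$$
By Cauchy–Schwarz,
$$\mathbb E\max_s|G_s(S_N)-\Gamma(\theta)|\le\sum_{j\ge1}\rho^j\|h_j\|_2\le\frac{\rho\sigma}{\sqrt{1-\rho^2}}\le\frac{4\sqrt2}{\sqrt N}.\qquad∎$$

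Since $W_N(z,s)\le U_N^+(z)$ for every $s$, order preservation gives $f(X)\le U_0^+(0)$. The lower bound must also account for states with $s<N/4$.

**Lemma 5.** $\mathbb Ef(X)\ge\mathbb EU_0^-(0)-2^{1-N}$.

*Proof.* Let $B_i$ solve (5) with terminal value
$$B_N(z,s)=U_N^-(z)-\ell\,(N/2-s)_+.$$
For $s<N/4$ the subtracted term exceeds one. Hence $B_N\le W_N$ everywhere, and $B_0(0,0)\le f(X)$. Likewise, $R_i:=U_i^--B_i\ge0$. Induction using (3) shows that $U_i^-$ and $B_i$ are $\ell$-Lipschitz in $z$, and that
$$|B_i(z,s+1)-B_i(z,s)|\le\ell.$$

Fix $z$, $s$ and $Z_{i+1},\dots,Z_N$. Let $\mathcal C$ be the event, determined by $(Z_i,\xi)$, that at least one of
$$U_i^-(z+Z_i)-U_i^-(z+\xi),\qquad B_i(z+Z_i,s+1)-B_i(z+\xi,s)$$
exceeds $7\ell$ in absolute value. Both differences are $\sqrt2\ell$-Lipschitz in $(Z_i,\xi)$, and their means are at most $\ell$ in absolute value. By (1),
$$\mathbb P(\mathcal C)\le4e^{-9}<2^{-8}.$$

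Outside $\mathcal C$, the function $\Xi$ returns its first argument in both recursions. On $\mathcal C$ we use (3). This gives
$$R_{i-1}(z,s)\le R_i(z+Z_i,s+1)+\mathbb E_\xi\big[1_{\mathcal C}\,R_i(z+\xi,s)\big].$$
The square of the last term is at most $\mathbb P_\xi(\mathcal C)\,\mathbb E_\xi R_i(z+\xi,s)^2$, and the second factor does not depend on $Z_i$.

Set $e_i(s)=(\mathbb ER_i(S_i,s)^2)^{1/2}$. Taking $z=S_{i-1}$ and using the triangle inequality in $L^2$, we obtain
$$e_{i-1}(s)\le e_i(s+1)+e_i(s)/16.$$
The terminal values satisfy $e_N(s)\le2$, and they vanish for $s\ge N/2$. Therefore
$$\mathbb ER_0(0,0)\le e_0(0)\le2\sum_{k>N/2}\binom Nk16^{-k}\le2^{1-N}.\qquad∎$$

For $N\ge32$, we have $4\sqrt2/\sqrt N+2^{1-N}\le6/\sqrt N$. Lemmas 4 and 5 therefore prove the theorem. ∎

### C.2 Proof of Corollary 2

Convolving $g$ with a Gaussian of variance $\sigma^2-32/N$ reduces to the case $\sigma^2=32/N$. For $t\in\mathbb R$, let $g_t$ be the projection of $g-t+1/2$ onto $[0,1]$, and let $f_t$ be the statistic (M.2) for $g_t$. By order preservation, $f_t$ is nonincreasing in $t$. Define
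$$f(x)=\sup\{t:f_t(x)\ge1/2\},$$
replacing infinite values by zero.

Write $\Gamma=\Gamma(\theta)$ and $Y=\theta+\sigma Z$. If $|t-\Gamma|\le1/4$, then
$$\big|\mathbb Eg_t(Y)-(\Gamma-t+1/2)\big|\le\mathbb E\big(|g(Y)-\Gamma|-1/4\big)_+\le\operatorname{Var}g(Y)\le32/N.$$
Take $t=\Gamma+\Delta$. By Theorem 3 and McDiarmid's inequality, with probability at least $1-e^{-u^2/2}$, every $x'$ within distance $k$ of $X$ satisfies
$$f_t(x')\le\frac12-\Delta+\frac{32}N+\frac{6+28u}{\sqrt N}+\frac{56k}N<\frac12.$$
The same argument at $t=\Gamma-\Delta$ gives $f_t(x')>1/2$. Monotonicity in $t$ completes the proof. ∎

### C.3 Proof of Theorem 4

The case $L=0$ is trivial. Otherwise, choose densities $q(t\mid y)$ as in Corollary 1 and put
$$q'(t\mid y)=\mathbb E_\xi\,q\big(t\mid y+\sqrt{1/n-32/N}\,\xi\big).$$
These densities still satisfy Definition 2 pointwise. For $Y\sim N(\theta,32I_d/N)$, the function $q_\theta(t)=\mathbb Eq'(t\mid Y)$ is the output density of $Q(\bar X_n)$.

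Let $c_t=\inf_y\log q'(t\mid y)$. The function $g_t=(\log q'(t\mid\cdot)-c_t)/L$ is $1$-Lipschitz with values in $[0,1]$. Let $f_t$ be its statistic (M.2) with $\sigma^2=32/N$, and set
$$u_t=c_t+Lf_t,\qquad D=\int e^{u_t}\,d\nu(t).$$
The mechanism has density $e^{u_t}/D$. Both $u_t$ and $\log D$ have global sensitivity at most $56L/N$, which proves privacy.

By Jensen's inequality and (1), $\mathbb E\log q'(t\mid Y)$ lies between $\log q_\theta(t)-16r^2$ and $\log q_\theta(t)$. Theorem 3 then gives
$$-6r-16r^2\le\mathbb Eu_t-\log q_\theta(t)\le6r.$$
Jensen's inequality also gives $\log D\ge\int q_\theta(u_t-\log q_\theta)\,d\nu$, so $\mathbb E\log D\ge-6r-16r^2$. Applying McDiarmid's inequality to $u_t-\log D$, we conclude that
$$\mathbb E\frac{e^{u_t}}D\le q_\theta(t)\exp\Big(12r+16r^2+\frac{112^2}8r^2\Big)\le q_\theta(t)\,e^{12r+1600r^2}.$$
Integrate over $t\in B$. ∎

## D Proofs associated with examples (Section 5)

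We prove Corollary 3.

**Upper bound.** Suppose that $n\varepsilon\varrho(n)\ge1$. Choose admissible sets with
$$\delta:=\min\{1,\operatorname{dist}(K_0,K_1)\}\ge\frac1{2n\varepsilon},$$
and put $\phi(y)=\min\{1,\operatorname{dist}(y,K_0)/\delta\}$. Then $\mathbb E_\theta\phi(\bar X_n)$ is at most $1/4$ on $\Theta_0$ and at least $3/4$ on $\Theta_1$.

The function $\phi'(y)=\mathbb E\phi(y+Z/\sqrt{2n})$ has Lipschitz constant at most $\Lambda=\min\{1/\delta,\sqrt{2n}\}\ge1$. The second of these bounds comes from Gaussian integration by parts. Apply Theorem 3 to $\phi'/\Lambda$, with $\sigma^2=1/(2n)$ and $N\ge64n$.

The statistic $\Lambda f$ estimates $\mathbb E_\theta\phi(\bar X_n)$ with bias and standard deviation $O(\sqrt{n/N})$. Its sensitivity is at most $112n\varepsilon/N$, so Laplace noise of scale $112n/N$ makes it $\varepsilon$-DP. For $N=Cn$, thresholding at $1/2$ has error probability at most $1/3$ by Chebyshev's inequality.

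**Lower bound.** Take a majority vote of a constant number of copies of a private test on disjoint samples. This preserves $\varepsilon$-DP and reduces the error to $1/100$. Theorem 1 gives an $n\varepsilon$-metric private test $Q$ on $\bar X_n$ with the same error, for some $n\le Cn_\varepsilon$. By Markov's inequality, the sets
$$K_0=\{y:Q(1\mid y)\le1/20\},\qquad K_1=\{y:Q(1\mid y)\ge19/20\}$$
are admissible. Definition 2 then implies $n\varepsilon\varrho(n)\ge\log19>1$.

**Mean testing.** The variable $\|\bar X_n\|_2^2$ has mean $\|\theta\|_2^2+d/n$ and variance $2d/n^2+4\|\theta\|_2^2/n$. For $n\ge C\sqrt d/\alpha^2$, Chebyshev's inequality shows that
$$K_0=\{\|y\|_2^2\le d/n+\alpha^2/3\},\qquad K_1=\{\|y\|_2^2\ge d/n+2\alpha^2/3\}$$
are admissible. Thus $\varrho(n)\ge\alpha^2/(6\sqrt{d/n+\alpha^2})$, which gives the stated upper bound.

Conversely, fix any admissible $K_0,K_1$. For $\|\theta\|_2=\alpha$, the events $Z/\sqrt n\in K_0$ and $\theta+Z/\sqrt n\in K_1$ intersect. Hence $\varrho(n)\le\alpha$.

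Next draw $\theta\sim N(0,100\alpha^2I_d/d)$, which lies in $\Theta_1$ with probability at least $0.9$. The three events
$$Z/\sqrt n\in K_0,\qquad\sqrt{1/n+100\alpha^2/d}\;Z\in K_1,\qquad\|Z\|_2\le2\sqrt d$$
fail with total probability at most $0.25+0.325+0.25<1$. On their intersection, the two displayed points are within distance $100\alpha^2\sqrt{n/d}$. Hence $\varrho(n)\le100\alpha^2\sqrt{n/d}$.

These two bounds give the terms involving $\varepsilon$. The remaining term is the classical lower bound $c\sqrt d/\alpha^2$, which holds without privacy [19]. ∎
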